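\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bias}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Regularising Quantised Neural Networks:\\ a Short Proof of Compositional Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantised neural networks (QNNs) can be trained by smoothing their activations and gradually removing the smoothing.
The compositional convergence theorem of Spallanzani, Leonardi and Benini gives conditions under which the smoothed features converge to the quantised ones, at every input and at prescribed rates.
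Its proof is an induction with seven cases.
In this paper, we prove the full theorem in a few lines and without distinguishing cases.
We view each smoothed activation as an averaged Heaviside function with a noisy threshold.
With high probability, the noise outweighs the error inherited from earlier layers and moves the argument slightly to the right, which leaves the output unchanged.
The proof dispenses with three of the eight original hypotheses, and it also applies to multi-level quantisers and compactly supported noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural networks running on small devices must work within tight memory and energy budgets.
QNNs meet these budgets by restricting weights and features to a few values \cite{Hubara2018}.
Their activations are then stair functions, whose derivatives give no useful learning signal, so training relies on smooth substitutes.
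Convergence of each substitute to its target does not imply convergence of their composition: if a neuron lies exactly on a threshold, an arbitrarily small error in the preceding layer can flip its output.

\paragraph{Background \& related work}
The straight-through estimator uses a substitute in the backward pass only \cite{Bengio2013}.
Other methods also use it in the forward pass and harden the layers one after another, starting from the input \cite{Severa2019, Smith2026}.
Additive noise annealing obtains the substitutes by averaging stair functions over noisy arguments \cite{Spallanzani2019, Spallanzani2022}.

For continuous layer maps, convergence of the composed averages was established in \cite{Spallanzani2019}.
The result for Heaviside activations is due to Leonardi and Spallanzani \cite[Theorem~5.1]{Leonardi2020}.
We consider it as stated by Spallanzani, Leonardi and Benini \cite[Theorem~2]{Spallanzani2022}, who used it to compare annealing schedules.
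Our point of comparison is their proof \cite[Appendix~A]{Spallanzani2022}; we know of no simpler one in the literature.
It treats negative, positive and zero pre-activations in the first layer, does so again in the inductive step, and splits the last of these cases according to the sign of the inherited error.
Each of the seven resulting cases has its own limit argument.
Is there one mechanism that accounts for all of them?

\paragraph{Main contributions}
We show that there is: a stair function is constant immediately to the right of \emph{every} point, thresholds included.
More precisely:
\begin{itemize}
    \item we use this property to bound the error of any neuron by two tail probabilities of the noise;
    \item we deduce the theorem, with its rates, by applying this bound in the same way to every neuron of every layer;
    \item we obtain, by the same argument, a version for arbitrary quantisers.
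\end{itemize}
The induction over layers and the representation of regularisations by noise both come from \cite{Spallanzani2019, Spallanzani2022}, although the proof in \cite{Spallanzani2022} does not use that representation.
Our bound is an instance of the classical coupling inequality \cite{Lindvall1992}.
What we add is its application on a one-sided interval, which removes the need to treat thresholds separately.

Section~\ref{sec:analysis} states the bound and the theorem, Section~\ref{sec:general} gives the extension, and Section~\ref{sec:conclusions} concludes.
The proofs, which rely on none of the cited results, are in Appendix~\ref{app:proofs}; Appendix~\ref{app:output} deals with conventions for the output layer.

\section{Analysing regularised networks}
\label{sec:analysis}

\subsection{Quantisers and noise}

Let $H$ be the \textbf{Heaviside function}, equal to $0$ on $(-\infty, 0)$ and to $1$ on $[0, +\infty)$.
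A \textbf{quantiser} with levels $q_0 < \dots < q_{K-1}$ and thresholds $\theta_1 < \dots < \theta_{K-1}$ is the function
\[
    f(s) \coloneqq q_0 + \sum_{k=1}^{K-1} (q_k - q_{k-1}) H(s - \theta_k) \,.
\]
We call $D \coloneqq q_{K-1} - q_0$ its \textbf{height}, and we set $f(-\infty) \coloneqq q_0$ and $f(+\infty) \coloneqq q_{K-1}$.
For every $s \in \R$, there is $g > 0$ such that $f$ is constant on $[s, s+g)$.

A \textbf{noise} is a random variable $\nu$ with values in $[-\infty, +\infty]$.
Its \textbf{distribution function} is $F(t) \coloneqq \Prob(\nu \leq t) = \E[H(t - \nu)]$, $t \in \R$.

\begin{proposition}
\label{th:tails}
Let $f$ be a quantiser of height $D$ that is constant on $[s, s+g)$, where $g > 0$, and let $\nu$ be a noise with distribution function $F$.
Then, for every $e \in \R$,
\begin{equation}\label{eq:tails}
    \big| \E[f(s + e - \nu)] - f(s) \big| \leq D \big( F(e - g) + 1 - F(e) \big) \,.
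\end{equation}
In particular, if $H$ is constant on $[s, s+g)$ and $\sigma : \R \to [0,1]$ is continuous and non-decreasing, then
\begin{equation}\label{eq:tails_heaviside}
    | \sigma(s + e) - H(s) | \leq \sigma(e - g) + 1 - \sigma(e) \,.
\end{equation}
\end{proposition}

In a network, $e$ will be the error inherited from earlier layers.
The proposition says that this error is harmless whenever the noise falls in the window $(e-g, e]$, wherever $s$ may lie.

\subsection{Compositional convergence}

Fix an integer $L \geq 1$ and, for $\ell = 1, \dots, L$, weights $\W_\ell \in \R^{n_\ell \times n_{\ell-1}}$ and biases $\bias_\ell \in \R^{n_\ell}$.
The $\ell$-th layer has a \textbf{regularisation} $\sigma_{\lambda_\ell} : \R \to \R$ of $H$, whose parameter $\lambda_\ell = \lambda_\ell(\lambda) > 0$ depends on a common parameter $\lambda > 0$.
Regularisations are $C^1$ or Lipschitz in \cite{Spallanzani2022}; we only ask that they be continuous.
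Given an input $\x_0 = \tx_0 \in \R^{n_0}$, its \textbf{quantised features} and \textbf{regularised features} are, respectively,
\begin{equation}\label{eq:features}
    \x_\ell \coloneqq H(\W_\ell \x_{\ell-1} + \bias_\ell) \,, \qquad
    \tx_\ell \coloneqq \sigma_{\lambda_\ell}(\W_\ell \tx_{\ell-1} + \bias_\ell) \,,
\end{equation}
with the activations applied component-wise.

All limits and all symbols $O(\cdot)$, $o(\cdot)$ refer to $\lambda \to 0$.
By a \textbf{convergence rate} we mean a positive, continuous, non-decreasing function of $\lambda > 0$ that tends to zero.
As in the original statement, the inverse values below are understood to exist for small $\lambda$.

\begin{theorem}[{\cite{Leonardi2020, Spallanzani2022}}]
\label{th:main}
Suppose that, for $\ell = 1, \dots, L$,
\begin{align}
    &\lambda_\ell \to 0 \,; \label{eq:hp_param} \\
    &\sigma_{\lambda_\ell}(s) \to H(s) \quad \text{for all } s \in \R \,; \label{eq:hp_pointwise} \\
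    &\sigma_{\lambda_\ell} \text{ is strictly increasing} \,; \label{eq:hp_monotone} \\
    &0 \leq \sigma_{\lambda_\ell} \leq 1 \,. \label{eq:hp_bounded}
\end{align}
Let $r_1, \dots, r_L$ be convergence rates such that, for every $\eps > 0$ and every $\ell$,
\begin{align}
    &\sigma_{\lambda_\ell}^{-1}(\eps r_\ell) \to 0 \,; \label{eq:hp_lower} \\
    &\sigma_{\lambda_\ell}^{-1}(1 - \eps r_\ell) \to 0 \,; \label{eq:hp_upper} \\
    &\big( 1 - \sigma_{\lambda_\ell}(0) \big) / r_\ell \to 0 \,; \label{eq:hp_origin} \\
    &r_{\ell-1} / \sigma_{\lambda_\ell}^{-1}(1 - \eps r_\ell) \to 0 \quad \text{if } \ell \geq 2 \,. \label{eq:hp_sync}
\end{align}
Then every input $\x_0$ satisfies
\begin{equation}\label{eq:thesis}
    \| \tx_\ell - \x_\ell \| = o(r_\ell) \,, \qquad \ell = 1, \dots, L \,.
\end{equation}
\end{theorem}

To read the hypotheses, regard $\sigma_{\lambda_\ell}$ as the distribution function of a noise and discard two tails of probability $\eps r_\ell$ each.
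What remains of the noise is negative by \eqref{eq:hp_origin}, small by \eqref{eq:hp_lower}, and larger in magnitude than the inherited error by \eqref{eq:hp_sync}.
It therefore lies in the window of Proposition~\ref{th:tails}.
The limits \eqref{eq:hp_param}, \eqref{eq:hp_pointwise} and \eqref{eq:hp_upper} play no part in the proof.

The statement in \cite{Spallanzani2022} lists \eqref{eq:hp_param}--\eqref{eq:hp_bounded} only for $\ell < L$, but its proof uses \eqref{eq:hp_monotone} and \eqref{eq:hp_bounded} for $\ell = L$ too.
Appendix~\ref{app:output} shows that the conclusion for the last layer can fail without \eqref{eq:hp_bounded}, and it also covers networks with an affine last layer.

\section{The case of general quantisers}
\label{sec:general}

Inequality \eqref{eq:tails} requires neither binary features nor an invertible distribution function.
Accordingly, give the $\ell$-th layer any quantiser $f_\ell$ and a noise $\nu_\ell$ depending on $\lambda$, with distribution function $F_\ell$.
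In \eqref{eq:features}, replace $H$ with $f_\ell$ and $\sigma_{\lambda_\ell}$ with $t \mapsto \E[f_\ell(t - \nu_\ell)]$.

\begin{proposition}
\label{th:general}
Let $r_1, \dots, r_L$ be convergence rates and let $r_0 \coloneqq 0$.
If
\begin{equation}\label{eq:hp_tails}
    F_\ell(-c) = o(r_\ell) \qquad \text{and} \qquad 1 - F_\ell(-c \, r_{\ell-1}) = o(r_\ell)
\end{equation}
for all $c > 0$ and $\ell = 1, \dots, L$, then \eqref{eq:thesis} holds for every input.
\end{proposition}

For example, uniform noise on $[-2\lambda, -\lambda]$ in every layer satisfies \eqref{eq:hp_tails} with $r_1 = \dots = r_L = \lambda^2$, since both tails vanish for small $\lambda$.
Theorem~\ref{th:main} excludes this noise through \eqref{eq:hp_monotone}.

\section{Conclusions}
\label{sec:conclusions}

We derived compositional convergence from one property of stair functions: a small enough move to the right never changes their value.
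The hypotheses on the rates ensure that the noise and the inherited error together produce such a move, except with probability $o(r_\ell)$.
This explanation applies equally on and off the thresholds, in the first and in later layers, and for any number of levels.
Like the original theorem, our results concern the forward pass with fixed parameters and make no claim about the training dynamics.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Proposition~\ref{th:tails}}
\begin{proof}
When $e - g < \nu \leq e$, we have $f(s + e - \nu) = f(s)$.
The complementary event has probability $F(e-g) + 1 - F(e)$, and on it the two values differ by at most $D$.
This proves \eqref{eq:tails}.

For \eqref{eq:tails_heaviside}, take $f = H$ and $\nu \coloneqq \inf\{ t \in \R : \sigma(t) \geq U \}$, with $U$ uniform on $(0,1)$ and $\inf \emptyset = +\infty$.
Then $\nu \leq t$ exactly when $U \leq \sigma(t)$, so $\E[H(t - \nu)] = F(t) = \sigma(t)$.
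\end{proof}

One can also check \eqref{eq:tails_heaviside} without probability.
Its left-hand side is $1 - \sigma(s+e) \leq 1 - \sigma(e)$ if $s \geq 0$; otherwise $s \leq -g$, and it is $\sigma(s+e) \leq \sigma(e-g)$.

\subsection*{Proof of Theorem~\ref{th:main}}
\begin{proof}
Set $r_0 \coloneqq 0$ and assume $\| \tx_{\ell-1} - \x_{\ell-1} \| = O(r_{\ell-1})$, which is true for $\ell = 1$.
By induction, it suffices to show that each of the finitely many neurons of layer $\ell$ has error $o(r_\ell)$.

Let $s$ and $s + e$ be the pre-activations of one such neuron in the quantised and regularised networks.
As a component of $\W_\ell (\tx_{\ell-1} - \x_{\ell-1})$, the number $e$ is $O(r_{\ell-1})$.
Since $s$ does not depend on $\lambda$, we can fix $g > 0$ such that $H$ is constant on $[s, s+g)$.
Given $\eps > 0$, put
\[
    u \coloneqq \sigma_{\lambda_\ell}^{-1}(\eps r_\ell) \,, \qquad
    v \coloneqq \sigma_{\lambda_\ell}^{-1}(1 - \eps r_\ell) \,.
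\]
For small $\lambda$ we have $e - g < u$, because $e \to 0$ and, by \eqref{eq:hp_lower}, $u \to 0$.
We also have $v < e$: \eqref{eq:hp_origin} gives $\sigma_{\lambda_\ell}(0) > 1 - \eps r_\ell$, that is, $v < 0$, while \eqref{eq:hp_sync}, which is trivial for $\ell = 1$, gives $e / v \to 0$.
By \eqref{eq:tails_heaviside} and monotonicity,
\[
    | \sigma_{\lambda_\ell}(s + e) - H(s) |
    \leq \sigma_{\lambda_\ell}(u) + 1 - \sigma_{\lambda_\ell}(v)
    = 2 \eps r_\ell \,. \qedhere
\]
\end{proof}

\subsection*{Proof of Proposition~\ref{th:general}}
\begin{proof}
Run the same induction, choosing $g$ so that $f_\ell$ is constant on $[s, s+g)$.
Since $e = O(r_{\ell-1})$, there is $C > 0$ such that $-C r_{\ell-1} \leq e \leq g/2$ for small $\lambda$.
By \eqref{eq:tails}, the neuron's error is at most the height of $f_\ell$ times $F_\ell(-g/2) + 1 - F_\ell(-C r_{\ell-1})$.
This is $o(r_\ell)$ by \eqref{eq:hp_tails}.
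\end{proof}

\section{Other output layers}
\label{app:output}

This appendix concerns only the scope of Theorem~\ref{th:main}; the proofs above do not use it.

\subsection{Affine output}

Suppose that the last activation is the identity in both networks, with $L \geq 2$.
The identity does not satisfy \eqref{eq:hp_origin}, so we apply the theorem to the first $L-1$ layers.
The output error is then $\| \W_L (\tx_{L-1} - \x_{L-1}) \| = o(r_{L-1})$.

\subsection{Unbounded output regularisation}

Consider the shifted logistic function $\rho_h(s) \coloneqq \big( 1 + \exp(-(s+h)/h^2) \big)^{-1}$, taken from \cite{Leonardi2020}.
It converges pointwise to $H$ as $h \to 0$, and
\[
    1 - \rho_h(0) \leq \exp(-1/h) \,, \qquad
    \rho_h^{-1}(p) = -h + h^2 \log \frac{p}{1-p} \,.
\]
Hence $\rho_h^{-1}(\eps h)$ and $\rho_h^{-1}(1 - \eps h)$ are both asymptotic to $-h$.
All the hypotheses of Theorem~\ref{th:main} therefore hold for $\sigma_{\lambda_\ell} = \rho_{\lambda_\ell}$ and $\lambda_\ell = r_\ell = \lambda^{L+1-\ell}$.

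Now replace the last regularisation with $\rho_\lambda(s) + \lambda \max\{ s, 0 \}$.
It is still Lipschitz, strictly increasing and pointwise convergent to $H$.
It is unchanged on $(-\infty, 0]$, so \eqref{eq:hp_lower}--\eqref{eq:hp_sync} remain true, and only \eqref{eq:hp_bounded} for $\ell = L$ fails.
With $n_L = 1$, $\W_L = 0$ and $\bias_L = 1$, the output error is $\rho_\lambda(1) - 1 + \lambda = \lambda + o(\lambda)$, which is not $o(r_L)$.
Thus \eqref{eq:hp_bounded} cannot be omitted in the last layer.

\end{document}
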